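\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oracle Complexity Bounds for Smooth $e$-Quasiconvex Functions without Spurious Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how many evaluations of $f$ and $\nabla f$ are needed to find a $\delta$-minimizer of an $e$-quasiconvex function $f$ on $\R^n$ with error $e(x,y)=\eta\|x-y\|$. We assume that the initial gap is at most $1$, that $\nabla f$ is $\beta$-Lipschitz and bounded by $\kappa$, and that $\|\nabla f\|\ge1$ wherever $f>\inf f+\delta/2$. For each fixed integer $k\ge1$, the answer is $n^k$ up to logarithmic factors, provided that $\beta\ge(\kappa/\delta)^9$ and that $\kappa$ lies between $\eta^{-(k-1)}$ and $\eta^{-k}$, with an explicit margin of roughly $n^{2k}$ on each side. The upper bound is attained by a deterministic recursive cutting-plane method, and the lower bound holds for all randomized algorithms. Moreover, for every $\eta\in\,]0,1]$ there are parameters with logarithms $O(\sqrt n\ln(n/\eta))$ for which $2^{\Omega(\sqrt n)}$ evaluations are necessary. Thus the polynomial complexity that quasiconvex functions and $e$-convex functions (with $\eta\le1/8$) both have in this setting fails for their common generalization.
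\end{abstract}

\section{Introduction}

Convexity offers two guarantees in optimization: stationary points are global minimizers, and they can be found efficiently. The second rests on cutting-plane methods \cite{Levin,Newman,NY}, whose number of oracle calls is polynomial in the dimension and in the \emph{logarithms} of the condition number and of the inverse accuracy. These methods use only the convexity of the sublevel sets, so they also apply to quasiconvex functions without spurious stationary points.

Convexity can also be relaxed by allowing an error in its defining inequality, which leads to $\epsilon$-convex and $e$-convex functions \cite{JLT,AM}. Huang and Fang \cite{HF} combined both relaxations in the notion of $e$-quasiconvexity. Alizadeh and Lara \cite{AL} proved an existence theorem for this class, under the condition that an asymptotic slope exceeds the error, and gave sufficient KKT conditions for programs with $e$-quasiconvex constraints. These results say when a minimizer exists and how to recognize it. We ask whether it can be found.

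Some assumption is needed, since every Lipschitz function is $e$-quasiconvex. We consider a favorable situation. The function is smooth, the norm of its gradient lies between $1$ and $\kappa$ at all points that are not nearly optimal, and the error is $e(x,y)=\eta\|x-y\|$ with $\eta$ small. If such a function is quasiconvex, or $e$-convex with $\eta\le1/8$, then the classical center of gravity method finds a $\delta$-minimizer with $O(n\ln(2\kappa)\ln(1/\delta))$ oracle calls (Proposition \ref{prop:easy}). One might expect the same for $e$-quasiconvex functions.

We show instead that the complexity is a staircase. Up to logarithmic factors, it equals
\[
 n^{k},\qquad k=\left\lceil\frac{\ln\kappa}{\ln(1/\eta)}\right\rceil .
\]
This holds for each fixed $k$, when the Lipschitz constant of the gradient is allowed to be polynomial in $\kappa/\delta$, and when $\kappa$ is separated from $\eta^{-(k-1)}$ and $\eta^{-k}$ by factors of roughly $n^{2k}$. The last condition requires $\eta$ to be smaller than roughly $n^{-4k}$. Theorem \ref{thm:main} is the precise statement. The lower bound alone is valid for every $\eta\in\,]0,1]$. Letting $k$ grow, we deduce that no algorithm has complexity polynomial in $n$ and in the logarithms of the parameters, even for $\eta=2^{-n}$ (Corollary \ref{cor:exp}). The lower bound also applies to finding a point of a convex feasible set described by one $e$-quasiconvex constraint (Remark \ref{rem:feas}).

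Let us compare this with earlier work. Lee and Valiant \cite{LV} extended polynomial-time cutting-plane methods to star-convex functions. Gradient methods for quasiconvex and quasar-convex functions \cite{HLS,HSS} are dimension-free, but depend polynomially on the other parameters. Functions uniformly within $O(\delta/n)$ of a convex function can be minimized in polynomial time \cite{BLNR}, and the lower bounds in \cite{RL,SV} concern larger perturbations. The closest hardness result is due to Kornowski, Padmanabhan and Shamir \cite{KPS}, who proved an exponential lower bound for nonsmooth Lipschitz functions whose nearly stationary points are all global minimizers. Those functions are $e$-quasiconvex because they are Lipschitz, but the error obtained in this way exceeds their slope. In our examples the ratio of error to slope is arbitrarily small. To our knowledge, neither of our two bounds was known.

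We borrow the center of gravity method, and the technique of hiding a chain of random directions that an algorithm can discover only one at a time \cite{Nem,CDHS}. Our algorithm adds a recursion in which each accurate cut is produced by solving a better conditioned problem in a smaller ball. Our lower bound adds a way of using the error to recycle coordinates, so that the chain becomes much longer than the dimension.

Section \ref{sec:2} contains the definitions and basic tools. Section \ref{sec:3} presents the algorithm, and Section \ref{sec:4} the lower bound. The two are combined in Section \ref{sec:5}.

\section{Preliminaries and Basic Definitions}\label{sec:2}

The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is the closed ball, and $s_+:=\max\{s,0\}$. We write $f^*:=\inf f$, and call $x$ a \emph{$\delta$-minimizer} if $f(x)\le f^*+\delta$. The letter $C$ denotes absolute constants, which may change from line to line.

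\subsection{Generalized Convexity}

\begin{definition}{\rm(\cite{AM,HF})}
Let $e$ be a nonnegative symmetric bifunction on $\R^n$. A function $f:\R^n\to\R$ is $e$-quasiconvex if
\[
 f(tx+(1-t)y)\le\max\{f(x),f(y)\}+t(1-t)e(x,y)
\]
for all $x,y\in\R^n$ and $t\in[0,1]$. It is $e$-convex if the same holds with $tf(x)+(1-t)f(y)$ in place of the maximum.
\end{definition}

When $e(x,y)=\eta\|x-y\|$ we say \emph{$\eta$-quasiconvex} and \emph{$\eta$-convex}. The next lemma is a case of \cite[Theorem 3.6]{HF}.

\begin{lemma}\label{lem:AE}
Let $f$ be continuously differentiable. If $f$ is $\eta$-quasiconvex, then
\begin{equation}\label{eq:AE}
 f(y)\le f(x)\ \Longrightarrow\ \ip{\nabla f(x)}{y-x}\le\eta\|y-x\|.
\end{equation}
Conversely, if \eqref{eq:AE} holds for all $x,y$, then $f$ is $2\eta$-quasiconvex.
\end{lemma}

\begin{proof}
Let $\varphi(t):=f(x+t(y-x))$ and $M:=\max\{f(x),f(y)\}$. The first assertion follows by estimating $\varphi'(0)$ from the definition. For the converse, apply \eqref{eq:AE} towards both ends of the segment. This gives $|\varphi'(t)|\le\eta\|y-x\|$ whenever $0<t<1$ and $\varphi(t)>M$. Hence $\varphi(t)-M\le\eta\|y-x\|\min\{t,1-t\}\le2\eta\,t(1-t)\|y-x\|$.
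\end{proof}

\begin{lemma}\label{lem:hull}
Let $f$ be $\eta$-quasiconvex, and let $S$ consist of at most $q$ points and have diameter at most $D$. Then $f\le\max_Sf+\lceil\log_2q\rceil\,\eta D/4$ on the convex hull of $S$.
\end{lemma}

\begin{proof}
A convex combination of $2^{j+1}$ points of $S$ lies on a segment of length at most $D$ whose ends are convex combinations of $2^j$ points of $S$. Use $t(1-t)\le1/4$ and induction on $j$.
\end{proof}

\subsection{Oracle Complexity}

Throughout, $n\ge2$, $0<\eta\le1$, $\kappa,\beta\ge1$, $0<\delta\le1/2$, and
\[
 \ell:=\ln\frac{3n\kappa\beta}{\eta\delta}.
\]

\begin{definition}
The class $\F=\F(n,\eta,\kappa,\beta,\delta)$ consists of the differentiable functions $f:\R^n\to\R$ such that
\begin{itemize}
\item[$(A1)$] $f$ is $\eta$-quasiconvex;
\item[$(A2)$] $\|\nabla f\|\le\kappa$ and $\nabla f$ is $\beta$-Lipschitz;
\item[$(A3)$] $f(0)\le f^*+1$, and $\|\nabla f(x)\|\ge1$ whenever $f(x)>f^*+\delta/2$.
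\end{itemize}
\end{definition}

Assumption $(A3)$ is a quantitative form of the statement that stationary points are global minimizers. The two constants $1$ are normalizations, obtained by rescaling $x$ and $f$. Thus $\eta$ is the ratio of the error to the least slope, and $\kappa$ is a condition number.

An algorithm knows the parameters. It adaptively queries points $x$, receives $(f(x),\nabla f(x))$, and outputs one of the queried points. We denote by $N_{\rm det}$ the least number of queries with which a deterministic algorithm outputs a $\delta$-minimizer of every $f\in\F$. We define $N_{\rm rand}$ in the same way for randomized algorithms with success probability at least $1/2$. Clearly $1\le N_{\rm rand}\le N_{\rm det}$. As in \cite{NY}, arithmetic operations are not counted.

\begin{lemma}\label{lem:descent}
Let $f\in\F$, $x\in\R^n$ and $t>0$. There is $x'\in B(x,t)$ with $f(x')\le\max\{f(x)-t,\ f^*+\delta/2\}$.
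\end{lemma}

\begin{proof}
Follow the Lipschitz vector field $-\nabla f/\max\{1,\|\nabla f\|\}$ from $x$ for time $t$. The speed is at most $1$ and $f$ never increases. By $(A3)$, $f$ decreases at rate at least $1$ as long as it exceeds $f^*+\delta/2$.
\end{proof}

We use two classical inequalities.
\begin{itemize}
\item (Gr\"unbaum \cite{Gru}.) A closed half-space containing the centroid of a convex body contains at least one third of its volume.
\item (Hoeffding \cite{Hoe}.) If $Y$ is a sum of independent random variables with values in intervals of lengths $D_1,\dots,D_m$, then $\mathbb P(Y\ge\mathbb EY+t)\le\exp(-2t^2/\sum_iD_i^2)$ for $t>0$.
\end{itemize}

\section{A Recursive Cutting-Plane Method}\label{sec:3}

In a ball of radius $r$, relation \eqref{eq:AE} gives a cut that may be misplaced by about $\eta r$. This is harmless only if the set we seek contains a ball of larger radius. To locate smaller balls, we obtain exact cuts from pairs of points whose values differ sufficiently.

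\begin{lemma}\label{lem:line}
Let $f\in\F$, $0<r\le1$, $\|x-x'\|\le3r$ and $f(x')\le f(x)-5\ell\eta r$. With at most $C\ell$ queries one can find $\xi\in[x,x']$ such that $\ip{\nabla f(\xi)}{x-\xi}\ge3\eta r$.
\end{lemma}

\begin{proof}
For $s\in[0,\ell]$, put $\xi(s):=x+\exp(-s)(x'-x)$ and $\varphi(s):=f(\xi(s))$. Then $\varphi'(s)=\ip{\nabla f(\xi(s))}{x-\xi(s)}$, and $\varphi'$ is Lipschitz with constant $9\beta r^2+3\kappa r\le12\beta\kappa r$. Moreover,
\[
 \varphi(\ell)\ge f(x)-3\kappa r\exp(-\ell)\ge f(x)-\eta r,
\]
so the mean of $\varphi'$ over $[0,\ell]$ is at least $4\eta r$. Bisect repeatedly, keeping a half on which the mean is at least $4\eta r$. After at most $C\ell$ steps the interval has length at most $\eta/(12\beta\kappa)$, and then $\varphi'\ge3\eta r$ on all of it.
\end{proof}

The next lemma selects the points at which we cut. Put $\lambda:=1/(9n^2)$.

\begin{lemma}\label{lem:geom}
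Let $P\subset\R^n$ be a convex body with centroid $o$, and let $q_0,\dots,q_n$ be the vertices of a simplex of maximal volume in $P$. Let $p_i:=o+(q_i-o)/(2n)$, and let $\bar p$ be the mean of the $p_i$.
\begin{itemize}
\item[$(a)$] A closed half-space with some $p_i$ on its boundary contains at least one sixth of the volume of $P$.
\item[$(b)$] For every $y\in P$ there are $\alpha_i\ge0$ with $\sum_i\alpha_i=1-\lambda$ and $\bar p=\lambda y+\sum_i\alpha_ip_i$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$: The homothety with center $q_i$ and ratio $1-1/(2n)$ maps $P$ into $P$ and $o$ to $p_i$. It multiplies volumes by at least $1/2$. Apply Gr\"unbaum's inequality to the parallel half-space through $o$.

$(b)$: Let $b_i$ and $b_i'$ be the barycentric coordinates with respect to $(q_i)$ and $(p_i)$. Replacing $q_i$ by $y$ multiplies the volume of the simplex by $|b_i(y)|$, so $|b_i|\le1$ on $P$. Hence
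\[
 b_i'(y)=\frac1{n+1}+2n\bigl(b_i(y)-b_i(\bar p)\bigr)\le\frac{(2n+1)^2}{n+1}\le\frac1{\lambda(n+1)}.
\]
Take $\alpha_i:=1/(n+1)-\lambda b_i'(y)$.
\end{proof}

Fix an integer $k\ge1$ such that
\begin{equation}\label{eq:upcond}
 \kappa\,(1152\,n^2\ell\eta)^k\le1,
\end{equation}
and put
\[
 R:=4\kappa^{1/k},\qquad\gamma:=32\ell\eta,\qquad J:=\lceil6n\ln(2R^k)\rceil .
\]
Condition \eqref{eq:upcond} says that $\gamma R\le\lambda$. In particular, $\gamma\le1/2$ and $\eta R\le1/4$.

\medskip
\noindent\textbf{Procedure ${\rm Search}_j(z,r,c)$}, for $1\le j\le k$, $z\in\R^n$, $0<r\le1$ and $c\in\R$. Set $P:=B(z,r)$ and repeat the following steps $J$ times. If no point has been returned by then, report failure.
\begin{enumerate}
\item If $j=1$, let $x$ be the centroid of $P$. If $j\ge2$, query the points $p_i$ of Lemma \ref{lem:geom}, and let $x$ be one with the largest value. In both cases, return $x$ if $f(x)\le c$.
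\item If $j=1$, set $g:=\nabla f(x)$, and report failure if $g=0$.

If $j\ge2$, call ${\rm Search}_{j-1}(\bar p,\gamma r,f(x)-5\ell\eta r)$, and report failure if it fails. Otherwise apply Lemma \ref{lem:line} to $x$ and the returned point $x'$, obtaining $\xi$. Return $\xi$ if $f(\xi)\le c$, and set $g:=\nabla f(\xi)$ if not.
\item Replace $P$ by $\{y\in P:\ip{g}{y-x}\le0\}$.
\end{enumerate}

We call $(z,r,c)$ \emph{$j$-admissible} if $c-r/4\ge f^*+\delta/2$ and $B(z,r)$ contains a ball $T$ of radius $rR^{-j}$ on which $f\le c-r/4$.

\begin{proposition}\label{prop:search}
Let $f\in\F$ and assume \eqref{eq:upcond}. Then ${\rm Search}_j(z,r,c)$ makes at most $(Ckn\ell)^j$ queries. Any point that it returns lies in $B(z,2r)$ and has value at most $c$. If $(z,r,c)$ is $j$-admissible, then it returns a point.
\end{proposition}

\begin{proof}
We use induction on $j$. The points $x$ and $\bar p$ belong to $B(z,r)$. For $j\ge2$ we have $x'\in B(\bar p,2\gamma r)\subset B(z,2r)$. Thus $\|x-x'\|\le3r$, Lemma \ref{lem:line} applies, $\xi\in B(z,2r)$ and $g\ne0$. By Gr\"unbaum's inequality and Lemma \ref{lem:geom}$(a)$, Step 3 multiplies the volume of $P$ by a factor between $1/6$ and $5/6$. So the procedure is well defined, and the assertion on returned points holds. The numbers of queries satisfy $Q_1\le J$ and $Q_j\le J(Q_{j-1}+n+1+C\ell)$. Since $J\le Ckn\ell$, the first assertion follows.

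Now let $(z,r,c)$ be $j$-admissible, with $T=B(y^*,rR^{-j})$. Let $T_0$ be the concentric ball of half the radius. We claim that Step 2 never reports failure and that Step 3 never removes a point of $T_0$. This suffices, because after $J$ cuts we would have
\[
 {\rm vol}\,P\le(5/6)^J\,{\rm vol}\,B(z,r)<(2R^k)^{-n}\,{\rm vol}\,B(z,r)\le{\rm vol}\,T_0 .
\]
Consider an iteration with $T_0\subset P$ and $f(x)>c$.

\emph{Case $j=1$.} By $(A3)$, $\|g\|\ge1$. For $y\in T_0$, apply \eqref{eq:AE} to the point $y+rg/(2R\|g\|)\in T$. This gives $\ip{g}{y-x}\le2\eta r-r/(2R)\le0$.

\emph{Case $j\ge2$.} Put $r':=\gamma r$ and $c':=f(x)-5\ell\eta r$. We first show that $(\bar p,r',c')$ is $(j-1)$-admissible. The level $c'':=f(x)-r'/2=f(x)-16\ell\eta r$ satisfies
\[
 c'-r'/4=c''+3\ell\eta r>c''>c-r/4\ge f^*+\delta/2 .
\]
Since $f(p_i)\le f(x)$, Lemma \ref{lem:descent} gives points $p_i'\in B(p_i,r'/2)$ with $f(p_i')\le c''$. Write $\bar p=\lambda y^*+\sum_i\alpha_ip_i$ as in Lemma \ref{lem:geom}$(b)$, and consider the ball
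\[
 T':=\lambda T+\sum_i\alpha_ip_i'.
\]
Its center is within $r'/2$ of $\bar p$, and its radius is $\lambda rR^{-j}\ge r'R^{-(j-1)}$. Each of its points is a convex combination of $n+2$ points of $B(z,2r)$ with values at most $c''$. By Lemma \ref{lem:hull},
\[
 f\le c''+\lceil\log_2(n+2)\rceil\eta r\le c''+3\ell\eta r=c'-r'/4\quad\text{on }T'.
\]
The concentric ball of radius $r'R^{-(j-1)}\le r'/4$ lies in $B(\bar p,r')$, which proves admissibility. Hence the inner call returns a point.

If Step 3 is reached, then $f(\xi)>c$. For $y\in T$ we have $\|y-\xi\|\le3r$, so \eqref{eq:AE} and Lemma \ref{lem:line} give
\[
 \ip{g}{y-x}=\ip{g}{y-\xi}-\ip{g}{x-\xi}\le3\eta r-3\eta r=0 .
\]
This proves the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
If the integer $k\ge1$ satisfies \eqref{eq:upcond}, then
\[
 N_{\rm det}\le(Ckn\ell)^k\ln(1/\delta).
\]
\end{theorem}

\begin{proof}
Start with $x=0$ and $D=1$. While $D>\delta$, call ${\rm Search}_k(x,D/2,f(x)-D/8)$, replace $x$ by the returned point if there is one, and replace $D$ by $7D/8$. There are at most $C\ln(1/\delta)$ calls.

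We check that the inequality $f(x)-f^*\le D$ is preserved. This is clear if the call returns a point or if $f(x)-f^*\le7D/8$. Suppose that $f(x)-f^*>7D/8$. Lemma \ref{lem:descent} gives $y^*\in B(x,3D/8)$ with $f(y^*)\le f(x)-3D/8$. The ball with center $y^*$ and radius $DR^{-k}/2\le D/(8\kappa)$ lies in $B(x,D/2)$, and $f\le f(x)-D/4$ on it. Also $f(x)-D/4>f^*+\delta/2$. So the input of the call is $k$-admissible, and a point is returned.
\end{proof}

For the two classes that $e$-quasiconvexity unifies, the classical argument needs no recursion.

\begin{proposition}\label{prop:easy}
If $f\in\F$ is quasiconvex, or $\eta$-convex with $\eta\le1/8$, then a $\delta$-minimizer can be found with $Cn\ln(2\kappa)\ln(1/\delta)$ queries.
\end{proposition}

\begin{proof}
Run the same algorithm with $k=1$. Condition \eqref{eq:upcond} is then needed only to show that the cuts preserve $T_0$. For $y\in T$ we have $f(y)<f(x)-r/4$. If $f$ is quasiconvex, this gives $\ip{g}{y-x}\le0$. If $f$ is $\eta$-convex, differentiating the defining inequality at $x$ gives
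\[
 \ip{g}{y-x}\le f(y)-f(x)+\eta\|y-x\|\le-r/4+2\eta r\le0 .
\]
In both cases all of $T$ is preserved.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:4}

We construct a function from a family of sets that shrink as a time parameter increases. Each node of a tree imposes, at its own time, a condition in a secret direction. This condition is waived at points that already satisfy the condition of an ancestor. The waiver is invisible at typical points. This makes the sets nonconvex, but only for a short time, so the error is small. Once the condition of a node is in force, those of its descendants are redundant and their coordinates can be used again. In this way $kK$ blocks of coordinates carry at least $K^k$ secrets.

\subsection{The Construction}

Fix integers $k,m\ge1$, a positive multiple $K$ of $4$, and $0<\rho\le1/(2K+2)$. Put $r_l:=\rho^{l-1}$, so that $(K+1)r_{l+1}\le r_l/2$.

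We work in dimension $n_0:=2500\,mkK$. A point $x$ consists of blocks $x_b\in\R^{2500m}$, indexed by $b=(l,i)$ with $1\le l\le k$ and $1\le i\le K$. Its rescaled version $u=u(x)$ has blocks $u_{(l,i)}:=x_{(l,i)}/r_l$. Let
\[
 X:=\{u:\ u_b\ge0\text{ and }\|u_b\|\le24\text{ for all }b\},\qquad d(x):={\rm dist}(u(x),X).
\]

\emph{The tree.} Let $V$ be the set of words $v=(i_1,\dots,i_l)$ with letters in $\{1,\dots,K\}$ and length $|v|=l\in\{1,\dots,k\}$. The \emph{ancestors} of $v$ are its nonempty proper prefixes. Its \emph{parent} $\pi(v)$ is obtained by deleting the last letter. We assign to $v$ the block $b(v):=(l,i_l)$ and the interval
\[
 I_v:=\,]\alpha_v,\alpha_v+r_l[\,,\qquad\alpha_v:=\sum_{j=1}^l(i_j-1)r_j,
\]
with $\alpha_\emptyset:=0$. If $w$ is an ancestor of $v$, then $I_v\subset\,]\alpha_w,\alpha_w+Kr_{|w|+1}[$, which lies in the left half of $I_w$. If neither of two distinct nodes is an ancestor of the other, their intervals are disjoint.

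\emph{The constraints.} For each $v\in V$ choose a unit vector $a_v\in\R^{2500m}$ with nonnegative entries, and put $s_v(x):=\ip{a_v}{u_{b(v)}}$. Then $s_v\ge-d$. Let
\[
 h(s):=\begin{cases}0,&s\le1,\\(s-1)^2/4,&1\le s\le3,\\s-2,&s\ge3,\end{cases}
 \qquad H_v:=\sum_{w\text{ ancestor of }v}2^{|v|-|w|}h(s_w).
\]
Note that $h(s)\ge(s-2)_+$ and $0\le h'\le1$. The \emph{tree constraints} are the functions
\[
 A_v:=s_v+H_v\quad(v\in V),\qquad B_v:=s_v+2A_{\pi(v)}-7\quad(v\in V,\ |v|\ge2).
\]
For $|v|\ge2$ we have $H_v=2h(s_{\pi(v)})+2H_{\pi(v)}\ge2A_{\pi(v)}-4$. Hence, whenever the terms are defined,
\begin{equation}\label{eq:ineq}
 A_v\ge-d,\qquad B_v\ge2A_{\pi(v)}-7-d\ge-3d-7,\qquad A_v\ge B_v+3 .
\end{equation}

To each tree constraint $c$ we attach times $0\le t_c^-<t_c<t_c^+$ and a scale $\sigma_c$. With $l=|v|$, they are
\[
\begin{array}{c|cccc}
 c&t_c^-&t_c&t_c^+&\sigma_c\\\hline
 A_v&\alpha_v+r_l/2&\alpha_v+r_l&\alpha_{\pi(v)}+(K+1)r_l&r_l\\
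 B_v&\alpha_{\pi(v)}+Kr_l&\alpha_{\pi(v)}+(K+1)r_l&\alpha_{\pi(v)}+r_{l-1}&r_{l-1}
\end{array}
\]
The \emph{threshold} of $c$ is the increasing function
\[
 \theta_c(t):=14-\exp\Bigl(\frac{4(t_c-t)}{t_c-t_c^-}\Bigr)-\exp\Bigl(\frac{t_c-t}{t_c^+-t_c}\Bigr).
\]
Thus $\theta_c<14$, $\theta_c(t_c)=12$ and $\theta_c(t_c^-)<-40$. In both rows of the table,
\[
 r_l/2\le t_c-t_c^-\le r_l\le t_c^+-t_c\le K\sigma_c .
\]
Differentiating, we obtain
\begin{equation}\label{eq:theta}
 \frac1{3K\sigma_c}\le\theta_c'(t)\le\frac{500}{r_l},\qquad|\theta_c''(t)|\le\frac{C}{r_l^2}\qquad\text{for }t_c^-<t<t_c^+ .
\end{equation}

We add two more constraints, the \emph{wall} $c_0$ and the \emph{cap} $c_*$:
\[
 c_0:=-10\sqrt{1+d^2},\quad\theta_{c_0}(t):=\frac tK-13;\qquad
 c_*:=0,\quad\theta_{c_*}(t):=1-\frac{2(K-t)}{\delta K}.
\]
Both are concave functions of $x$. If $\Pi$ is the projection onto $X$, the gradient of $\sqrt{1+d^2}$ with respect to $u$ is $(u-\Pi u)/\sqrt{1+\|u-\Pi u\|^2}$. It has norm at most $1$ and is $1$-Lipschitz in $u$.

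\emph{The function.} Summing over all constraints, define
\[
 \Phi(x,t):=\sum_c\bigl(\theta_c(t)-c(x)\bigr)_+^2 .
\]
For fixed $x$, this function vanishes for very negative $t$ and tends to $+\infty$ as $t\to+\infty$. Its $t$-derivative is positive wherever $\Phi>0$. So the equation
\[
 \Phi(x,\tau(x))=1
\]
defines a unique function $\tau$, which is $C^1$ by the implicit function theorem. Put $\nu_c(x):=(\theta_c(\tau(x))-c(x))_+$, and call $c$ \emph{active} at $x$ if $\nu_c(x)>0$. Then
\begin{equation}\label{eq:grad}
 \sum_c\nu_c^2=1,\qquad\nabla\tau=\frac{\sum_c\nu_c\nabla c}{\sum_c\nu_c\,\theta_c'(\tau)} .
\end{equation}

\subsection{Error, Slope and Smoothness}

\begin{lemma}\label{lem:window}
Let $t=\tau(x)$, and let $c$ be a tree constraint.
\begin{itemize}
\item[$(a)$] We have $t\le K$ and $10\sqrt{1+d(x)^2}\le14-t/K$. In particular, $t\ge0$ implies $d(x)<1$.
\item[$(b)$] If $t\ge t_c$, then $c(x)\ge11$.
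\item[$(c)$] If $t<0$, then $\theta_c(t)<-3d(x)-7$, and only the wall is active.
\item[$(d)$] If $c$ is active, then $t_c^-<t<t_c^+$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts $(a)$ and $(b)$ follow from $\nu_{c_*},\nu_{c_0},\nu_c\le1$.

$(c)$: By $(a)$, $-3d(x)-7\ge-12-|t|$. On the other hand, $\theta_c(t)\le14-\exp(4+4|t|)\le-40-|t|$. So $c$ is inactive by \eqref{eq:ineq}. The cap is inactive whenever $t\le K(1-\delta/2)$.

$(d)$: By $(c)$ and $(a)$ we have $t\ge0$ and $d(x)<1$. Hence $c(x)\ge-10$, which forces $t>t_c^-$. Suppose that $t\ge t_c^+$. There are three cases.
\begin{itemize}
\item If $c=A_v$ and $|v|=1$, then $t_c^+=K+1$, contrary to $(a)$.
\item If $c=A_v$ and $|v|\ge2$, then $t_c^+=t_{B_v}$. So $B_v(x)\ge11$, and $A_v(x)\ge14$ by \eqref{eq:ineq}.
\item If $c=B_v$, then $t_c^+=t_{A_{\pi(v)}}$. So $A_{\pi(v)}(x)\ge11$, and $B_v(x)\ge14$ by \eqref{eq:ineq}.
\end{itemize}
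In the last two cases $c$ is inactive because $\theta_c<14$, a contradiction.
\end{proof}

In particular, \eqref{eq:theta} applies at $t=\tau(x)$ to every tree constraint active at $x$.

\begin{proposition}\label{prop:tau}
Put $\mu:=1/(25000\sqrt{kK})$ and $G:=K/(\delta r_k)$. For every choice of the vectors $a_v$, the following hold.
\begin{itemize}
\item[$(a)$] The function $-\tau$ is $96K\rho$-quasiconvex.
\item[$(b)$] If $\tau(x)\le K(1-\delta/2)$, then $\|\nabla\tau(x)\|\ge\mu$.
\item[$(c)$] We have $\tau(0)\ge0$ and $K(1-\delta/2)<\max\tau\le K$.
\item[$(d)$] We have $\|\nabla\tau\|\le10K/r_k$, and $\nabla\tau$ is $CG^6$-Lipschitz.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$: For $|v|=l$, the Lipschitz constant of $H_v$ is at most
\begin{equation}\label{eq:lipH}
 \sum_{j=1}^{l-1}\frac{2^j}{r_{l-j}}=\frac1{r_l}\sum_{j=1}^{l-1}(2\rho)^j\le\frac{4\rho}{r_l}.
\end{equation}
So each tree constraint $c$ is an affine function plus an $(8\rho/\sigma_c)$-Lipschitz function. Let $t=\tau(x)$. By \eqref{eq:theta}, and by the concavity of the wall and the cap, every constraint $c$ active at $x$ satisfies
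\begin{equation}\label{eq:one}
 c(y)-c(x)\le\ip{\nabla c(x)}{y-x}+48K\rho\,\theta_c'(t)\|y-x\|\qquad\text{for all }y .
\end{equation}
Suppose that $\tau(y)\ge t$. Then $\Phi(y,t)\le1=\Phi(x,t)$, and the convexity of $s\mapsto s_+^2$ gives $\sum_c\nu_c(x)(c(y)-c(x))\ge0$. Together with \eqref{eq:one} and \eqref{eq:grad}, this yields
\[
 \ip{-\nabla\tau(x)}{y-x}\le48K\rho\|y-x\|.
\]
Now apply Lemma \ref{lem:AE}.

$(b)$: The cap is inactive. If $d(x)>1$, only the wall is active, and $\|\nabla\tau\|=K\|\nabla c_0\|\ge10Kd/\sqrt{1+d^2}\ge1$. So assume that $d(x)\le1$, and let $t=\tau(x)$.

Let $W$ consist of the nodes $v$ for which $A_v$ or $B_v$ is active, together with their ancestors. We need two facts about $W$.

First, \emph{distinct nodes of $W$ have distinct blocks}. Indeed, if $|v|\ge2$ and $c\in\{A_v,B_v\}$, then $]t_c^-,t_c^+[\,\subset I_{\pi(v)}$. By Lemma \ref{lem:window}$(d)$ and the nesting of the intervals, $t\in I_{\pi(w)}$ for every $w\in W$ with $|w|\ge2$. Hence nodes of $W$ of equal length have the same parent, and they are distinguished by their last letters.

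Second, \emph{$s_w(x)<23$ for all $w\in W$}. Indeed, if $A_v(x)<14$, then $s_v<14$ and $H_v<15$, so that $s_w\le h(s_w)+2<10$ for every ancestor $w$ of $v$. If $B_v(x)<14$, then $s_v+2A_{\pi(v)}<21$. Thus $s_v<23$ and $A_{\pi(v)}<11$, and the previous case applies to $\pi(v)$.

By the first fact, we can define $z\in X$ by $z_{b(w)}:=24a_w$ for $w\in W$ and $z_b:=0$ for all other blocks. Let $\zeta:=z-u(x)$, regarded as a direction in the variable $x$. Then $\|\zeta\|\le49\sqrt{kK}$. By the second fact,
\[
 \ip{\nabla s_w}{\zeta}=\frac{24-s_w(x)}{r_{|w|}}\ge\frac1{r_{|w|}}\qquad(w\in W).
\]
An active $c\in\{A_v,B_v\}$ is the sum of $s_v$ and a nondecreasing function of the $s_w$ with $w$ an ancestor of $v$. Therefore $\ip{\nabla c}{\zeta}\ge1/r_{|v|}\ge\theta_c'(t)/500$.

If the wall is active, then $10\sqrt{1+d^2}>13-t/K\ge12$, so $d^2>0.44$. Since $X$ is a product of convex sets, $\ip{u_b-(\Pi u)_b}{u_b-z_b}\ge\|u_b-(\Pi u)_b\|^2$ for each block $b$. As $1/r_l\ge1$, we get
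\[
 \ip{\nabla c_0}{\zeta}\ge\frac{10d^2}{\sqrt{1+d^2}}\ge1\ge\theta_{c_0}'(t).
\]
Now \eqref{eq:grad} gives $\ip{\nabla\tau}{\zeta}\ge1/500$, and $(b)$ follows.

$(c)$: If $\tau(0)<0$, then the wall is active at $0$ by Lemma \ref{lem:window}$(c)$. This is impossible because $c_0(0)=-10$. By Lemma \ref{lem:window}$(a)$, $\tau\le K$ and $\tau(x)\to-\infty$ as $\|x\|\to\infty$. So $\tau$ attains its maximum, which exceeds $K(1-\delta/2)$ by $(b)$.

$(d)$: By \eqref{eq:lipH}, tree constraints have gradients of norm at most $2/r_k$. Also $\|\nabla c_0\|\le10/r_k$. So $\|\nabla c\|\le(10K/r_k)\theta_c'(\tau)$ for every active $c$, and \eqref{eq:grad} gives the first bound.

Each $\nabla c$ is $CG^2$-Lipschitz. On the open set where $c$ is active, we have $1/(3G)\le\theta_c'(\tau)\le CG$ and $|\theta_c''(\tau)|\le CG^2$. On that set, therefore, $\|\nabla\nu_c\|\le CG^2$, and the functions $\nu_c\nabla c$ and $\nu_c\theta_c'(\tau)$ are locally $CG^3$-Lipschitz. They are continuous and vanish elsewhere, so they are globally $CG^3$-Lipschitz. There are at most $4K^k\le4G$ constraints. Hence the numerator and the denominator in \eqref{eq:grad} are $CG^4$-Lipschitz. The denominator is at least $1/(3G)$, because $\sum_c\nu_c\ge1$, and the quotient has norm at most $10G$. So the quotient is $CG^6$-Lipschitz.
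\end{proof}

\subsection{The Information Obtained from a Query}

List the nodes as $v_1,v_2,\dots$ in increasing order of $t_{A_v}$, the right endpoint of $I_v$. Every node precedes its ancestors. We say that a node $w$ \emph{owns} the constraint $A_w$ and the constraints $B_v$ with $\pi(v)=w$. Then
\begin{equation}\label{eq:order}
 t_c^-\ge t_{A_{v_p}}\quad\text{whenever $c$ is owned by some $w=v_i$ with $i>p$.}
\end{equation}
Indeed, either $I_w$ lies to the right of $I_{v_p}$, and then $t_{A_{v_p}}\le\alpha_w\le t_c^-$, or $w$ is an ancestor of $v_p$, and then $t_{A_{v_p}}\le\alpha_w+Kr_{|w|+1}\le t_c^-$.

Define $\Phi_p$ like $\Phi$, with two changes. Keep only the wall, the cap and the constraints owned by $v_1,\dots,v_p$. In these, delete all terms $h(s_{v_i})$ with $i>p$. As before, the equation $\Phi_p(x,\tau_p(x))=1$ defines a unique function $\tau_p$. It depends only on $a_{v_1},\dots,a_{v_p}$.

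\begin{lemma}\label{lem:chain}
Suppose that $d(x)>1$, or that $s_{v_i}(x)<1$ for all $i\ge p$. Then $\tau(x)<t_{A_{v_p}}$, and $\tau=\tau_p$ in a neighborhood of $x$.
\end{lemma}

\begin{proof}
The hypothesis defines an open set, so for the second assertion it suffices to prove that $\Phi_p(x,\tau(x))=1$.

If $d(x)>1$, then $\tau(x)<0$. The modified constraints are still bounded below by $-3d-7$. By Lemma \ref{lem:window}$(c)$, only the wall contributes to $\Phi(x,\tau(x))$ and to $\Phi_p(x,\tau(x))$.

In the other case, all the deleted terms vanish at $x$. Moreover, $A_{v_p}(x)=s_{v_p}(x)<1$, so $\tau(x)<t_{A_{v_p}}$ by Lemma \ref{lem:window}$(b)$. By \eqref{eq:order} and Lemma \ref{lem:window}$(d)$, the omitted constraints are inactive. Hence $\Phi_p(x,\tau(x))=\Phi(x,\tau(x))=1$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $k\ge1$, let $K$ be a positive multiple of $4$, and suppose that
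\[
 n\ge C_0k^2K\ln K,\qquad\kappa\ge n^{2k}\eta^{1-k},\qquad\beta\ge(\kappa/\delta)^9 .
\]
Then $N_{\rm rand}>K^k/4$.
\end{theorem}

\begin{proof}
(The instances): Take $m:=\lceil15000\,k\ln K\rceil$, $\Lambda:=100K/\mu$ and $\rho:=\eta/\Lambda$. Then $\rho\le1/(2K+2)$. If $C_0$ is large, then $n_0\le n$ and $\Lambda\le n^2$. Define
\[
 f(x):=-\frac1K\,\tau\Bigl(\frac{Kx}{\mu}\Bigr),
\]
and regard it as a function on $\R^n$ that ignores the last $n-n_0$ variables.

By Proposition \ref{prop:tau}, the error of $f$ is at most $96K\rho/\mu\le\eta$, condition $(A3)$ holds, and
\[
 \|\nabla f\|\le\Lambda/r_k=\Lambda^k\eta^{1-k}\le\kappa .
\]
Since $G\le\kappa/\delta$ and $K/\mu^2\le\kappa^2$, the Lipschitz constant of $\nabla f$ is at most $C(\kappa/\delta)^8$. This is at most $\beta$ when $C_0$ is large, because $\kappa\ge n^2$. Hence $f\in\F$.

By Proposition \ref{prop:tau}$(c)$, a $\delta$-minimizer of $f$ corresponds to a point where $\tau>K(1-3\delta/2)\ge K/4$. We may therefore consider algorithms that query $\tau$, and show that they do not reach the set $\{\tau\ge K/4\}$.

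(The distribution): Choose the vectors $a_v$ independently, as follows. Split the $2500m$ coordinates into $m$ groups of $2500$. Select one coordinate from each group, uniformly and independently. Let $a_v$ equal $m^{-1/2}$ on the selected coordinates and $0$ elsewhere.

Fix $y\in\R^{2500m}$ with $\|y\|\le25$. By the Cauchy--Schwarz inequality, $\mathbb E\ip{a_v}{y}\le\|y\|/50\le1/2$. Also, $\ip{a_v}{y}$ is a sum of $m$ independent terms whose ranges have squared lengths adding up to at most $4\|y\|^2/m$. Hoeffding's inequality gives $\mathbb P(\ip{a_v}{y}\ge1)\le\exp(-m/5000)\le K^{-3k}$. If $d(x)\le1$, all blocks of $u(x)$ have norm at most $25$. Thus, for fixed $x$ and $v$,
\begin{equation}\label{eq:prob}
 \mathbb P\bigl(d(x)\le1\text{ and }s_v(x)\ge1\bigr)\le K^{-3k}.
\end{equation}

(The queries): Fix a deterministic algorithm making $N:=K^k/4$ queries. Let $x^1,\dots,x^N$ be its queries in a fictitious run, in which the $p$-th query is answered using $\tau_p$. If these answers leave the algorithm undefined, continue it in any fixed way. The point $x^p$ depends only on $a_{v_1},\dots,a_{v_{p-1}}$, so it is independent of $a_{v_i}$ for $i\ge p$. Since $|V|\le2K^k$, inequality \eqref{eq:prob} shows that, with probability at least
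\[
 1-N\cdot2K^k\cdot K^{-3k}\ge7/8,
\]
each $x^p$ satisfies the hypothesis of Lemma \ref{lem:chain} with index $p$.

On this event, by induction on $p$, the true run coincides with the fictitious one, and $\tau(x^p)<t_{A_{v_p}}$ for all $p\le N$. The $N$ words of length $k$ with first letter at most $K/4$ all satisfy $t_{A_v}\le K/4$. Hence $t_{A_{v_p}}\le K/4$ for $p\le N$, and no query lies in $\{\tau\ge K/4\}$.

For a randomized algorithm, average over its random choices. For some choice of the vectors $a_v$, its probability of success is at most $1/8$.
\end{proof}

\begin{remark}\label{rem:feas}
The set $S:=\{\tau\ge K/4\}$ is convex. So the same lower bound holds for finding a point of a convex feasible set described by one smooth $e$-quasiconvex constraint. Feasible sets of this type appear in the KKT conditions of \cite[Section 5]{AL}.

To prove convexity, note that $S=\{\Phi(\cdot,K/4)\le1\}$. Let $\Psi$ be the part of $\Phi(\cdot,K/4)$ that comes from the wall, the cap and the $A_v$ with $|v|=1$. It is a convex function. Suppose that $\Psi(x)\le1$. Then $d(x)<1$, and $A_{(i)}(x)\ge11$ for $i\le K/4$. By \eqref{eq:ineq} and induction on the length, $A_v(x),B_v(x)\ge14$ for all descendants $v$ of these nodes. Every remaining constraint has $t_c^-\ge K/4$, and so $\theta_c(K/4)<-10\le c(x)$. Hence $\Phi(x,K/4)=\Psi(x)$, and $S=\{\Psi\le1\}$.
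\end{remark}

\section{The Complexity of $e$-Quasiconvex Minimization}\label{sec:5}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer, and suppose that
\[
 n^{2k}\,\eta^{-(k-1)}\le\kappa\le(1152\,n^2\ell)^{-k}\,\eta^{-k}
 \qquad\text{and}\qquad\beta\ge(\kappa/\delta)^9 .
\]
Then
\[
 \Bigl(\frac{n}{Ck^2\ln n}\Bigr)^k\le N_{\rm rand}\le N_{\rm det}\le(Ckn\ell)^k\ln(1/\delta).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, put $y:=n/(Ck^2\ln n)$ with $C$ large. There is nothing to prove if $y\le1$. Otherwise $K:=4\lceil y\rceil$ satisfies $K\le8y\le n$ and $C_0k^2K\ln K\le n$. Theorem \ref{thm:lower} gives $N_{\rm rand}>K^k/4\ge y^k$.
\end{proof}

\begin{corollary}
Let the parameters depend on $n$ in such a way that $\beta\ge(\kappa/\delta)^9$, $\ell=n^{o(1)}$ and $\ln(1/\eta)/\ln n\to\infty$. Suppose that $\ln\kappa/\ln(1/\eta)$ tends to a positive real number $\omega$ that is not an integer. Then $N_{\rm det}$ and $N_{\rm rand}$ are both $n^{\lceil\omega\rceil+o(1)}$.
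\end{corollary}

\begin{proof}
For large $n$, Theorem \ref{thm:main} applies with $k=\lceil\omega\rceil$.
\end{proof}

\begin{corollary}\label{cor:exp}
There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $\eta\in\,]0,1]$. With $\delta=1/2$, there are $\kappa$ and $\beta$ for which
\[
 \ell\le C\sqrt n\,\ln(n/\eta)\qquad\text{and}\qquad N_{\rm rand}\ge2^{c\sqrt n}.
\]
In particular, $N_{\rm rand}$ is not bounded by any polynomial in $n$ and $\ell$, even when $\eta=2^{-n}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lower} with $K=4$, $k=\lfloor\sqrt{n/(6C_0)}\rfloor$, $\kappa=(n^2/\eta)^k$ and $\beta=(2\kappa)^9$.
\end{proof}

\begin{example}
Let $\eta=n^{-20}$, $\kappa=n^b$, $\beta=(2\kappa)^9$ and $\delta=1/2$, with $b$ fixed and $n\to\infty$. By Theorem \ref{thm:main}, the complexity is as follows, up to powers of $\ln n$:
\[
\begin{array}{c|cccc}
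 b&[2,18[&[24,36[&[46,54[&[68,72[\\\hline
 \text{queries}&n&n^2&n^3&n^4
\end{array}
\]
In all four ranges, $O(n\ln n)$ queries suffice for the quasiconvex and the $\eta$-convex members of $\F$, by Proposition \ref{prop:easy}.
\end{example}

\begin{remark}
Theorem \ref{thm:lower} cannot hold without a lower bound on $\beta$. Indeed, by $(A3)$, gradient descent with step $1/\beta$ finds a $\delta$-minimizer after $O(\beta)$ queries in every dimension. We have not optimized the exponent $9$ or the margins $n^{2k}$.
\end{remark}

\section{Conclusions}

For smooth functions without spurious stationary points, $e$-quasiconvexity with a small linear error is computationally different from both quasiconvexity and $e$-convexity. In the ranges covered by Theorem \ref{thm:main}, each additional factor $1/\eta$ in the condition number multiplies the number of oracle calls by about $n$. For fixed $k$, randomization saves at most logarithmic factors.

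Three questions remain open. Our bounds do not match in the transition ranges around $\kappa=\eta^{-k}$. The algorithm requires a Lipschitz gradient and an error below roughly $1/(n^2\ell)$, and it would be useful to remove either restriction. Finally, we do not know whether $2^{c\sqrt n}$ in Corollary \ref{cor:exp} can be replaced by $2^{cn}$ with $\ell$ polynomial in $n$ and $\ln(1/\eta)$.

\end{document}
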